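\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf Locally Self-Normalized Multiple-Change-Point Tests Under Stationarity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test the mean of a time series for multiple change points when nothing is known about the noise except that it is stationary. No consistent test can be valid for all such noise at all large sample sizes. We prove that the failures can be confined to sample sizes of logarithmic density zero, with no asymptotic loss of power in the usual short-memory, long-memory and heavy-tailed models. The construction rests on two results that need no mixing, ergodicity, moments or limit theorem. First, the locally self-normalized statistic of Cheng and Chan obeys, on logarithmic average, a universal tail bound of the sharp order $1/\log x$. Second, subsampling is valid for every statistic, on logarithmic average and uniformly over all stationary laws, once its critical value is maximized over block lengths and slightly regularized. For integrable noise, the detection boundary is $(\log n)^{-1/2}$ and the number of change points can be recovered, again outside a set of logarithmic density zero. We also obtain one fixed test whose limiting size is controlled under all invariance principles with continuous, nowhere affine limits.
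\end{abstract}

\section{Introduction}

A test for change points (CPs) has to decide whether a shift in a time series is larger than its noise could have produced. Self-normalization (Lobato, 2001; Shao and Zhang, 2010) makes this decision without estimating the long-run variance. Zhang and Lavitas (2018) and Zhao, Jiang and Shao (2022) carried the idea to multiple CPs. Cheng and Chan (2022) proposed a locally self-normalized (LSN) statistic, with the aim of a single procedure that estimates no nuisance parameter and covers both short-range and long-range dependence.

Self-normalization cancels the scale of the limit process, but its law must still be known. Under long memory, the null distribution in Cheng and Chan (2022) depends on the Hurst index, as it does in Shao (2011) and Betken (2016). Subsampling (Politis and Romano, 1994) estimates the limit law from blocks of the data; see Bai, Taqqu and Zhang (2016), Bai and Taqqu (2017) and Betken and Wendler (2018). It still requires that a limit law exists and that distant blocks are nearly independent. These are uncomfortable assumptions here, because persistent noise is the main rival explanation of an apparent CP (Berkes et al., 2006).

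Some such assumption appears to be unavoidable. Ryabko (2010) proved that one cannot consistently decide whether two stationary ergodic samples have the same law. Accordingly, methods for arbitrary ergodic data locate CPs whose number is given, and do not test for their existence (Khaleghi and Ryabko, 2016).

In this paper, we show that the obstruction concerns only a sparse set of sample sizes. Stationary noise can imitate a CP on a chosen time scale, but the imitation leaves a trace that is visible from longer time scales. We construct one test with the following properties (Corollary~\ref{cor:main}).
\begin{enumerate}
\item For \emph{every} stationary noise, it has asymptotic level $\alpha$ along a set of sample sizes of logarithmic density one.
\item For every integrable stationary noise, it is consistent along such a set. It detects changes down to the order $(\log n)^{-1/2}$, up to an arbitrarily slowly growing factor, and this order is optimal.
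\item In the usual models, its critical value converges to the one that would be used by a statistician who knew the limit law. Here no sample size is excluded.
\end{enumerate}
To our knowledge, no earlier consistent CP test has a level guarantee under stationarity alone. The main step, Theorem~\ref{thm:sub}, is a result on subsampling that holds for arbitrary statistics.

Section~\ref{sec:review} recalls the LSN statistic. Section~\ref{sec:lsn} studies it under stationarity alone and gives matching lower bounds. Section~\ref{sec:general} develops the general calibration method, with examples. Section~\ref{sec:disc} discusses related methods and implementation. All proofs are in the Appendix.

\section{Review of local self-normalization}\label{sec:review}

Let $X_i=\mu_i+Z_i$ for $i=1,\ldots,n$, where the $\mu_i$ are deterministic and $\{Z_i:i\in\mathbb Z\}$ is a strictly stationary real sequence, called the noise. We test
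\[
H_0:\mu_1=\cdots=\mu_n
\]
against means with CPs $0=k_0<k_1<\cdots<k_M<k_{M+1}=n$ and jumps $\Delta_j=\mu_{k_j+1}-\mu_{k_j}\ne0$. Probability under $H_0$ is written $\pr_0$. Fix $0<\epsilon<\epsilon'<1/2$. A CP $k_j$ is \emph{isolated} if $\min(k_j-k_{j-1},k_{j+1}-k_j)\ge\epsilon'n$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\epsilon$ and $\epsilon'$.

For an integer interval $I=(s,e]$, let $\bar X_I$ be the sample mean over $I$, and let
\[
v(I)^2=|I|^{-3}\sum_{j=s}^{e}\Big\{\sum_{i=s+1}^{j}(X_i-\bar X_I)\Big\}^2 .
\]
With $I_1=(k-d,k]$ and $I_2=(k,k+d]$, the LSN ratio and score of Cheng and Chan (2022) can be written as
\[
T_n(k\mid d)=\frac{(\bar X_{I_1}-\bar X_{I_2})^2}{2\{v(I_1)^2+v(I_2)^2\}},
\qquad
T_n(k)=\max_{\epsilon n<d\le\min(k,n-k)}T_n(k\mid d).
\]
Their statistic $T_n$ is the mean of $T_n(k)$ over $\epsilon n<k<n-\epsilon n$. We put $0/0=0$ and $a/0=\infty$ for $a>0$, and $T_n=0$ if there is no admissible $k$. They showed that $T_n$ has a pivotal null limit when the partial sums of the noise converge to a Brownian motion.

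We make no such assumption, and weight sample sizes so that each doubling of $n$ counts equally. For a bounded sequence $a_n\ge0$, define the logarithmic average
\[
\Avg_N a_n=\frac1{\log N}\int_1^N a_{\lfloor t\rfloor}\frac{dt}{t}.
\]
A set $\mathcal N\subset\mathbb N$ has \emph{logarithmic density one} if $\Avg_N\ind\{n\in\mathcal N\}\to1$. It has \emph{upper} logarithmic density one if the upper limit is $1$. By Markov's inequality and a diagonal argument, $\Avg_Na_n\to0$ if and only if $a_n\to0$ along a set of logarithmic density one. See Berkes and Dehling (1993) for this mode of convergence.

\section{Locally self-normalized statistic under stationarity alone}\label{sec:lsn}

Our first result says that local self-normalization controls every stationary noise, including noise for which no normalization of the partial sums converges.

\begin{theorem}[Universal tail bound]\label{thm:tail}
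Let $x\ge2$.

(i) For every stationary noise,
\[
\limsup_{N\to\infty}\Avg_N\pr_0\Big\{\max_kT_n(k)>x\Big\}\le\frac{C}{\log x}.
\]

(ii) There is a bounded, uncorrelated stationary noise, whose partial sum process divided by $\sqrt n$ converges weakly, such that $\liminf_{n\to\infty}\pr_0(T_n>x)\ge c/\log x$.
\end{theorem}

In particular, every possible null limit $\mathbb T$ of $T_n$ satisfies $\pr(\mathbb T>x)\le C/\log x$. Also, for any $x_n\to\infty$, the size of the test $T_n>x_n$ tends to zero along a set of logarithmic density one. The power of this test is governed by the realized noise level
\[
\omega_n=\frac1n\max_{j\le n}\Big|S_j-\frac jnS_n\Big|,\qquad S_j=Z_1+\cdots+Z_j .
\]

\begin{theorem}[Detection boundary]\label{thm:power}
(i) Let $x\ge1$ and $n\ge Cx$. For any values of the noise, if an isolated CP satisfies $|\Delta_j|\ge Cx\,\omega_n$, then $T_n>x$ and $T_n(k_j)>x$.

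(ii) Suppose that $\E|Z_0|<\infty$, $x_n\to\infty$ and $x_n=o(n)$. Along a set of logarithmic density one, $\pr(T_n>x_n)\to1$ uniformly over all means that have an isolated CP with $|\Delta_j|\ge x_n/\sqrt{\log n}$.

(iii) Let $\delta_n>0$ and $\delta_n\sqrt{\log n}\to0$. There are an ergodic stationary noise with finite variance and a set of upper logarithmic density one along which every sequence of tests satisfies
\[
\inf\pr(\text{reject})\le\pr_0(\text{reject})+o(1).
\]
The infimum is over means with a single isolated CP and $|\Delta_1|\ge\delta_n$. The tests may depend on the law of the noise.
\end{theorem}

Since $x_n$ may grow arbitrarily slowly, the boundary is $(\log n)^{-1/2}$. The scores also recover the CPs. Split the set $\widehat{\mathcal K}=\{k:T_n(k)>x_n\}$ at every gap longer than $\epsilon n/2$, and let $\widehat M$ be the number of groups.

\begin{corollary}[Number and locations of CPs]\label{cor:number}
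Suppose that $\E|Z_0|<\infty$, $x_n\to\infty$ and $x_n=o(n)$. Let $M\ge0$ and the jumps be fixed, and let all CPs be isolated. Along a set of logarithmic density one, the following holds with probability tending to one, for each $\gamma>0$: $\widehat M=M$, every CP belongs to $\widehat{\mathcal K}$, and every point of $\widehat{\mathcal K}$ is within $\gamma n$ of a CP.
\end{corollary}

The exceptional sample sizes cannot be removed, and logarithmic density cannot be replaced by ordinary density. The next result adapts the diagonal argument of Ryabko (2010).

\begin{theorem}[Exceptions are unavoidable]\label{thm:imposs}
Consider a sequence of tests whose power tends to one against a single CP at $\lfloor\pi n\rfloor$, for all fixed $\mu_1$, $\Delta_1\ne0$ and $\pi\in(\epsilon,1-\epsilon)$, whenever the noise is a function of an irreducible aperiodic finite Markov chain and has positive long-run variance. Then there are a bounded ergodic stationary noise and integers $P_l\to\infty$ with the following property. For each $\eta\in(0,1/2)$ and all large $l$, the size exceeds $1-2\epsilon-2\eta$ for every $n\in[(1-\eta)P_l,P_l]$.
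\end{theorem}

\begin{remark}[Role of self-normalization]
The proof of Theorem~\ref{thm:power}(ii) uses an ergodic inequality of Jones et al.\ (1998). That inequality also gives a consistent rule without self-normalization, which compares differences of means with $(\log n)^{-1/2}$. Such a rule misses all smaller changes even in independent noise. By Theorems~\ref{thm:tail}(i) and \ref{thm:power}(i), the LSN statistic adapts to the actual level $\omega_n$, whatever its order.
\end{remark}

\section{General framework for calibrating LSN statistics}\label{sec:general}

A diverging critical value has no power against local alternatives. We now recover that power. In this section $T_n$ may be \emph{any} measurable statistic with values in $[0,\infty]$, unless it is specified to be the LSN statistic. Thus the Wilcoxon, Hodges--Lehmann and plug-in statistics of Cheng and Chan (2022) are included.

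The two \emph{halves} of a window of $b$ observations are its first $\lfloor b/2\rfloor$ and its last $\lfloor b/2\rfloor$ observations. Halving the sample $i$ times gives $2^i$ disjoint windows of length $\lfloor n/2^i\rfloor$, which we call the windows of \emph{depth} $i$. Compute the statistic on each of them. Let $\widehat q_{n,i}$ be the smallest number in $[0,\infty]$ that is exceeded by at most $\alpha2^i$ of these values, where $\alpha\in(0,1)$. This is an ordinary subsampling critical value.

Take nondecreasing sequences $\ell_n\in\mathbb N$ and $x_n\ge1$, both tending to infinity, with
\begin{equation}\label{eq:tuning}
\ell_n\le1+\sqrt{\log n},\qquad\log x_n=o(\log\log n).
\end{equation}
With an empty maximum equal to zero, define
\[
\mathcal D_n=\{i:\ell_n\le i\le\lfloor\log_2n\rfloor-\ell_n\},
\qquad
\widehat c_n=\max_{i\in\mathcal D_n}\widehat q_{n,i}+\frac1{x_n}.
\]

\begin{theorem}[Subsampling under stationarity alone]\label{thm:sub}
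There is an absolute constant $C_0$ such that, for every sequence of statistics, every stationary noise and every $N\ge3$,
\[
\Avg_N\big[\pr_0\{\min(T_n,x_n)>\widehat c_n\}-\alpha\big]_+
\le C_0\Big\{\frac{\log(2x_N)}{\log\log N}\Big\}^{1/5}.
\]
\end{theorem}

The positive part is taken before averaging. Hence a liberal test at one sample size cannot be offset by a conservative test at another. The bound says that the size itself is at most $\alpha+o(1)$ along a set of logarithmic density one.

To compare power with that of an oracle, we need a setting in which the oracle critical value exists. Let $\varrho(b,d)$ be the supremum of $|\pr(A\cap B)-\pr(A)\pr(B)|$ over $A\in\sigma(Z_1,\ldots,Z_b)$ and $B\in\sigma(Z_{d+1},\ldots,Z_{d+b})$.

\begin{assumption}\label{as:regular}
There are $\kappa\in(0,1)$, $C_Z<\infty$ and a bounded nonincreasing function $\rho(d)=o(1/\log d)$ such that $\varrho(b,d)\le C_Z(b/d)^\kappa+\rho(d)$ whenever $d\ge2b$.
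\end{assumption}

\begin{theorem}[No loss of power]\label{thm:oracle}
Suppose that Assumption~\ref{as:regular} holds, that $T_n$ is invariant under adding a constant to the data, and that $T_n$ converges in distribution under $H_0$ to a finite variable $\mathbb T$ with a unique $(1-\alpha)$-quantile $c_\alpha$. Then $\widehat c_n\to c_\alpha$ in probability under $H_0$, and under every sequence of alternatives with $M=o(2^{\ell_n})$.
\end{theorem}

The quantile is unique for all but countably many $\alpha$. We can now state the properties of the proposed test.

\begin{corollary}[The proposed test]\label{cor:main}
Let $T_n$ be the LSN statistic, and reject $H_0$ if
\begin{equation}\label{eq:test}
T_n>\min(\widehat c_n,x_n).
\end{equation}

(i) For every stationary noise, the size is at most $\alpha+o(1)$ along a set of logarithmic density one.

(ii) If $\E|Z_0|<\infty$, then along such a set the power tends to one, uniformly over means that have an isolated CP with $|\Delta_j|\ge x_n/\sqrt{\log n}$.

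(iii) Suppose that the conditions of Theorem~\ref{thm:oracle} hold. Consider $H_0$, or a sequence of alternatives with $M=o(2^{\ell_n})$, under which $T_n$ has a limit law on $[0,\infty]$ with no atom at $c_\alpha$. Then \eqref{eq:test} agrees with the oracle test $T_n>c_\alpha$ with probability tending to one as $n\to\infty$.
\end{corollary}

The exceptional set can be made far thinner at an arbitrarily small cost in level. Let $\psi_n:\mathbb R^n\to\{0,1\}$ be any tests, and let $\widehat r_{n,i}$ be the fraction of windows of depth $i$ on which they reject. Define
\[
\psi_n^*=\psi_n\,\ind\{\widehat r_{n,i}\le\alpha\text{ for all }i\in\mathcal D_n\}.
\]

\begin{theorem}[Arbitrarily sparse exceptions]\label{thm:guard}
(i) For every stationary noise and every $N\ge2$,
\[
\int_1^N\big[\pr_0(\psi^*_{\lfloor t\rfloor}=1)-\alpha\big]_+\frac{dt}t\le(2\log2)\,\ell_N .
\]

(ii) Suppose that Assumption~\ref{as:regular} holds, that $\psi_n$ is invariant under adding a constant, and that $\limsup_n\pr_0(\psi_n=1)<\alpha$. Then $\pr(\psi_n^*\ne\psi_n)\to0$ under $H_0$ and whenever $M=o(2^{\ell_n})$.
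\end{theorem}

For example, $\psi_n$ may be the test \eqref{eq:test} at a level slightly below $\alpha$. The total excess size in (i) can therefore grow as slowly as we wish. By Theorem~\ref{thm:imposs}, if $\alpha<1-2\epsilon$, no consistent test keeps it bounded for every stationary noise.

\begin{example}[Short memory and heavy tails]
Assumption~\ref{as:regular} holds if the strong mixing coefficients of the noise are $o(1/\log d)$ at lag $d$. No moment is needed. Corollary~\ref{cor:main}(iii) then applies whatever the limit $\mathbb T$ is, whether it comes from a Brownian motion or from a stable process.
\end{example}

\begin{example}[Long memory]
Let $Z_i=h(G_i)$, where $h$ is measurable and $\{G_i\}$ is stationary Gaussian. Suppose that its spectral density and autocovariances satisfy $f(\lambda)\ge c|\lambda|^{\kappa-1}$ and $|\gamma(l+1)-\gamma(l)|\le Cl^{-\kappa-1}$, with $\kappa\in(0,1)$ and constants depending on the model. Fractional Gaussian noise with Hurst index $1-\kappa/2$ is an example.

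Assumption~\ref{as:regular} holds by an estimate of the kind used by Bai and Taqqu (2017) and Betken and Wendler (2018). For $d\ge2b$, summation by parts gives
\[
\Big|\sum_{|l|<b}\gamma(d+l)e^{\mathrm il\lambda}\Big|
\le Cd^{-\kappa}\min(b,|\lambda|^{-1})\le C(b/d)^\kappa f(\lambda).
\]
By the Cauchy--Schwarz inequality in the frequency domain, linear forms in the two Gaussian blocks have correlation at most $C(b/d)^\kappa$. For Gaussian vectors, the maximal correlation is attained by linear forms (Kolmogorov and Rozanov, 1960), so $\varrho(b,d)\le C(b/d)^\kappa$. Thus the same test \eqref{eq:test} has oracle power for fractional Brownian and Hermite limits (Taqqu, 1979), without estimating the Hurst index or the Hermite rank.
\end{example}

\begin{example}[An unknown invariance principle]
Suppose only that $(S_{\lfloor nt\rfloor}-b_n\lfloor nt\rfloor)/a_n\Rightarrow Y(t)$ on $[0,1]$ for some constants $a_n>0$ and $b_n$, where almost every path of $Y$ is continuous and is not affine on any interval. The limit need not be Gaussian or have ergodic increments. With fixed tuning parameters, no sample size has to be excluded.

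\begin{corollary}[One test for all limits]\label{cor:fixed}
Fix $x\ge4$ and integers $\ell\ge1$ and $K\ge4\ell$. For the LSN statistic and every noise as above,
\[
\limsup_{n\to\infty}\pr_0\Big\{T_n>\min\Big(x,\ \max_{\ell\le i\le K}\widehat q_{n,i}+\frac1x\Big)\Big\}
\le\alpha+\frac C{\log x}+C\Big\{\frac{\log x}{\log(K/\ell)}\Big\}^{1/5}.
\]
Under the conditions of Theorem~\ref{thm:oracle}, for each $\eta>0$, the upper limit of the probability that this critical value differs from $c_\alpha$ by more than $\eta$ tends to zero as $\ell,x\to\infty$, uniformly in $K$.
\end{corollary}
\end{example}

\section{Discussion and implementation}\label{sec:disc}

\subsection{Comparison with existing methods}

Table~\ref{tab:compare} summarizes what the different approaches need. K\"ohne and Mies (2025) and Heinrichs and Mies (2026) relax the classical assumptions in another direction. They allow nonstationary noise, which we do not, and their calibration is Gaussian.

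\begin{table}[ht]
\centering\footnotesize
\caption{Requirements for size control.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Limit process & Further requirement & Sample sizes\\
\midrule
Self-normalization & Brownian & none & all large $n$\\
The same, long memory & fractional Brownian & estimate of the Hurst index & all large $n$\\
Subsampling & unknown, must exist & nearly independent blocks & all large $n$\\
Corollary~\ref{cor:fixed} & unknown, must exist & stationarity & all large $n$\\
Corollary~\ref{cor:main} & need not exist & stationarity & logarithmic density one\\
\bottomrule
\end{tabular}
\end{table}

There is a parallel with forecasting. Conditional probabilities of an arbitrary ergodic process cannot be estimated consistently at all times, but they can be estimated on time average (Bailey, 1976; Algoet, 1992). Online calibration (Gibbs and Cand\`es, 2021) also controls an average error rate without assumptions. It does not bound the positive part in Theorem~\ref{thm:sub}.

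Two devices in the proof of Theorem~\ref{thm:sub} come from elsewhere. Descending through nested windows at random follows Furstenberg (2008). Finding a scale at which a sequence is locally homogeneous is the idea behind selective prediction (Drucker, 2013; Qiao and Valiant, 2019), and our entropy version resembles the entropy decrement argument of Tao (2016).

\subsection{Implementation and limitations}

The procedure is as follows.
\begin{enumerate}
\item Compute the LSN statistic on the sample and on all windows with depth in $\mathcal D_n$.
\item Compute the quantiles $\widehat q_{n,i}$ and the critical value $\widehat c_n$.
\item Reject according to \eqref{eq:test}.
\end{enumerate}
With the recursions of Cheng and Chan (2022), depth $i$ costs $O(n^2/2^i)$ operations. The total is $O(n^2)$, as for their test. Large constant multiples of $\log\log n$ are admissible for $x_n$ at large $n$.

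The results describe what is possible, and we make no claim about performance in small samples. The bound in Theorem~\ref{thm:sub} decays very slowly, and we do not know its optimal order. Theorem~\ref{thm:guard} gives nearly the order $1/\log N$, which by Theorem~\ref{thm:imposs} cannot be attained. These two upper bounds are uniform over the noise, whereas the speed of convergence in Theorem~\ref{thm:tail}(i), and hence in Corollary~\ref{cor:main}(i), depends on it. The exceptional sample sizes also depend on the noise.

\section{Conclusion}

Outside a set of sample sizes of logarithmic density zero, stationarity suffices to control the size of a multiple-CP test. Integrability then suffices to detect and count the CPs. The test loses no power asymptotically in the classical models. The order of the tail bound, the detection boundary and the need for exceptional sample sizes are all matched by lower bounds. The proofs of Theorems~\ref{thm:sub} and \ref{thm:guard}(i) use nothing about the statistic or the space in which the observations lie, so they apply to other tests of stationarity as well.

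\appendix
\section{Proofs of theorems}

\subsection{Two deterministic inequalities}

For a sequence $z$ on $I=(s,e]$ and $d=|I|$, put
\[
\|z\|_I^2=\frac1{w(d)}\min_{a\in\mathbb R}\sum_{j=s}^e\Big(\sum_{i=s+1}^jz_i-a\Big)^2,
\qquad w(d)=\frac{d(d+1)(d+2)}{12}.
\]
This is a Euclidean norm on $\mathbb R^I$, and the constant sequence $1$ has norm one. Let $\beta(I)$ be the orthogonal projection of $z$ on the constants, and let $D(I)=\|z-\beta(I)\|_I$. Define
\[
r(I)=1+|\beta(I)|/D(I)\quad\text{if }D(I)>0,\qquad r(I)=\infty\quad\text{if }D(I)=0 .
\]
Let $I'\subset I$ and $\Lambda=(|I|/|I'|)^{3/2}$. Since $w(d)/d^3$ decreases, $\|\cdot\|_{I'}\le\Lambda\|\cdot\|_I$. Hence, for every constant $a$,
\begin{equation}\label{eq:restrict}
D(I')^2+\{\beta(I')-a\}^2=\|z-a\|_{I'}^2\le\Lambda^2\|z-a\|_I^2 .
\end{equation}
The next lemma shows that $r$ can increase only slowly as the window grows, and that it falls sharply at an apparent CP.

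\begin{lemma}\label{lem:r}
(i) If $I'\subset I$, then $r(I)\le2(|I|/|I'|)^{3/2}\,r(I')$.

(ii) Let $I$ be the union of adjacent intervals $I_1,I_2$ of equal length. Suppose that $g=|\beta(I_1)-\beta(I_2)|>0$ and $D(I_1),D(I_2)\le g/y$. Then $r(I)<\infty$, and $r(I)\le14\,r(I_l)/y$ for some $l\in\{1,2\}$.
\end{lemma}

\begin{proof}
(i) We may assume $D(I')>0$. By \eqref{eq:restrict} with $a=\beta(I)$, both $D(I')$ and $|\beta(I')-\beta(I)|$ are at most $\Lambda D(I)$. Therefore
\[
r(I)\le1+\Lambda+\Lambda|\beta(I')|/D(I')\le2\Lambda r(I').
\]

(ii) By \eqref{eq:restrict}, $|\beta(I_l)-\beta(I)|\le3D(I)$ for $l=1,2$. So $D(I)\ge g/6>0$. Choose $l$ with $|\beta(I_l)|\ge g/2$. Then $r(I)\le4+6|\beta(I_l)|/g\le14|\beta(I_l)|/g$, whereas $r(I_l)\ge y|\beta(I_l)|/g$.
\end{proof}

\subsection{Proofs for Section \ref{sec:lsn}}

\begin{proof}[Proof of Theorem \ref{thm:tail}(i)]
\emph{Step 1: reduction.} Let $U_n$ be the maximum of
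\[
\frac{|\beta(I_1)-\beta(I_2)|}{\max\{D(I_1),D(I_2)\}},
\]
computed from the noise, over adjacent intervals in $(0,n]$ of equal length at least $\epsilon n/2$.

Suppose that $T_n(k\mid d)>x\ge28^2$. Let $I_1,I_2$ be the two windows of this ratio and $\delta=|\bar X_{I_1}-\bar X_{I_2}|>0$. As $w(d)\ge d^3/12$,
\begin{equation}\label{eq:flat}
\|X-\bar X_{I_l}\|_{I_l}^2\le12\,v(I_l)^2\le6\delta^2/x,\qquad l=1,2 .
\end{equation}
Put $d'=\lceil d/2\rceil$, $I_1'=(k-d',k]$ and $I_2'=(k,k+d']$. By \eqref{eq:restrict}, applied to $X$, both $D(I_l')$ and $|\beta(I_l')-\bar X_{I_l}|$ are at most $7\delta/\sqrt x\le\delta/4$. Consequently,
\begin{equation}\label{eq:TU}
T_n(k\mid d)>x\ \text{ and }\ \mu\text{ is constant on }(k-d',k+d']
\quad\Longrightarrow\quad U_n\ge\sqrt x/14 .
\end{equation}
It therefore suffices to prove, for all large $y$, that
\begin{equation}\label{eq:U}
\limsup_{N\to\infty}\Avg_N\pr(U_n\ge y)\le C/\log y .
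\end{equation}
Bounded values of $x$ are covered by enlarging $C$.

\emph{Step 2: use of stationarity.} Let $R_j(t)=r((t-2^j,t+2^j])$, computed from the noise. Fix an integer $h$ with $2^{-h}\le\epsilon/16$. Let $2^j\le n<2^{j+1}$ with $j\ge h$, and suppose that $U_n\ge y$. Take $I$ and $I_l$ from Lemma~\ref{lem:r}(ii).

Since $2^{j+1-h}\le|I_l|/4$, at least $\epsilon n/4$ integers $t\in(0,n]$ satisfy
\[
(t-2^{j+1-h},t+2^{j+1-h}]\subset I_l\subset I\subset(t-2^{j+1},t+2^{j+1}].
\]
The ratios of these lengths are bounded in terms of $\epsilon$. By both parts of Lemma~\ref{lem:r}, for each such $t$ the event
\[
E_j(t)=\{R_{j+1}(t)<\infty,\ \ R_{j+1}(t)\le C_1R_{j+1-h}(t)/y\}
\]
occurs, where $C_1$ depends only on $\epsilon$. Summing over $t$ and using stationarity gives
\begin{equation}\label{eq:transport}
\pr(U_n\ge y)\le(4/\epsilon)\,\pr\{E_j(0)\}.
\end{equation}

\emph{Step 3: counting along one path.} Fix a realization and let $y\ge C_1^2$, with $C_1>1$. If $R_j(0)=\infty$ for all $j$, no $E_j(0)$ occurs. Otherwise $R_j(0)$ is finite from some index on, because $R_{j+1}(0)\le6R_j(0)$ by Lemma~\ref{lem:r}(i).

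Follow $\log R_j(0)$ from that index along a residue class modulo $h$. It is nonnegative. It rises by at most $h\log6$ in each step, and it falls by at least $\log(y/C_1)$ in each step at which the event occurs. Thus, for every realization,
\[
\limsup_{J\to\infty}\frac1J\sum_{j=h}^J\ind_{E_j(0)}\le\frac{h\log6}{\log(y/C_1)}\le\frac{2h\log 6}{\log y}.
\]
The reverse Fatou lemma and \eqref{eq:transport} give \eqref{eq:U}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
(i) Subtract $S_n/n$ from the noise. This leaves the statistic unchanged, and every sum of the noise over a subinterval of $(0,n]$ is then at most $2n\omega_n$ in absolute value. Put $u=\omega_n/|\Delta_j|+1/n$. If $C$ is large, then $u\le2/(Cx)\le\min\{\epsilon/10,(\epsilon'-\epsilon)/2\}$.

Take $d=\lfloor\epsilon n\rfloor+1$ and $|k-k_j|\le un$. The windows of $T_n(k\mid d)$ lie in $(k_{j-1},k_{j+1}]$. Their means differ by at least
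\[
|\Delta_j|(1-u/\epsilon)-4\omega_n/\epsilon\ge|\Delta_j|/2 .
\]
Their centered partial sums are at most $un|\Delta_j|+4n\omega_n\le5un|\Delta_j|$ in absolute value. Hence $T_n(k)\ge c/u^2$. There are at least $un$ such $k$, so $T_n\ge c/u$. Both bounds exceed $x$ if $C$ is large.

(ii) Put $o_j=\max_{2^j\le l,l'\le2^{j+1}}|S_l/l-S_{l'}/l'|$. Jones et al.\ (1998) proved that the oscillation operator $(\sum_jo_j^2)^{1/2}$ is of weak type $(1,1)$. In particular, $\sum_jo_j^2<\infty$ almost surely for every integrable stationary sequence; the nonergodic case follows by ergodic decomposition.

Let $2^j\le n<2^{j+1}$, $2^i\le l<2^{i+1}$ and $l\le n$. Then
\[
\frac ln\Big|\frac{S_l}l-\frac{S_n}n\Big|\le2^{i+1-j}\sum_{a=i}^jo_a\le\tilde o_j:=2\sum_{a=0}^j2^{a-j}o_a .
\]
So $\omega_n\le\tilde o_j$. By Young's inequality $\sum_j\tilde o_j^2<\infty$, and by Kronecker's lemma $J^{-1}\sum_{j\le J}(j+1)\tilde o_j^2\to0$ almost surely. Dominated convergence gives $\Avg_N\E\min(1,\omega_n^2\log n)\to0$. Hence $\omega_n\sqrt{\log n}\to0$ in probability along a set of logarithmic density one. Now apply (i).

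(iii) Choose integers $N_l$ so large that $N_l^{1/l}>N_{l-1}\ge2$ and that
\[
h_l=\max\{\delta_n:N_l^{1/l}\le n\le N_l\}
\quad\text{satisfies}\quad l\,h_l^2\log N_l\le2^{-l}.
\]
This is possible because $\log N_l\le l\log n$ on this range. Independently for each $l\ge1$, $s\in\mathbb Z$ and $0\le j\le\lceil\log_2N_l\rceil$, take a Poisson number, with mean $l2^{-j}$, of copies of the pulse $h_l\ind_{(s,s+2^j]}$. Let $Z^{(l)}$ be the centered sum of the pulses with index $l$. Its variance is $lh_l^2(\lceil\log_2N_l\rceil+1)$, which is summable in $l$. So $Z=\sum_lZ^{(l)}$ is stationary with finite variance. It is ergodic, being a shift-equivariant function of an independent and identically distributed sequence indexed by $s$.

Let $N_l^{1/l}\le n\le N_l$ with $l$ large, and put $j=\lceil\log_2n\rceil$. Consider the pulses with these $l,j$ and with $s\in[\epsilon'n,(1-\epsilon')n]$. Their number is Poisson with mean $\lambda\ge cl$, and given this number their positions are independent and uniform. Within the sample, one more such pulse is exactly an isolated CP of size $h_l\ge\delta_n$ at a uniform position. The total variation distance between a Poisson variable with mean $\lambda$ and the same variable plus one is at most $\lambda^{-1/2}$. Thus the power, averaged over the position, exceeds the size by at most $Cl^{-1/2}$. The union of the ranges $[N_l^{1/l},N_l]$ has upper logarithmic density one.
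\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}(ii)]
We use a randomized series of Takagi type. Let $\phi(t)$ be the distance from $t$ to $2\mathbb Z$, and let $R\ge4$. Take independent variables $\zeta$, uniform on $[0,1]$, and $\zeta_l$, uniform on $[0,2]$. Put $P_l=R^{l+\zeta}$ and
\[
Y(t)=\sum_{l\in\mathbb Z}P_l^{1/2}\{\phi(t/P_l+\zeta_l)-\phi(\zeta_l)\}.
\]
The increment of the $l$th term over an interval of length $t$ is at most $\min(P_l^{1/2},tP_l^{-1/2})$ in absolute value. Hence $|Y(t)-Y(s)|\le4|t-s|^{1/2}$. The uniform phases give $Y$ centered stationary increments. The law of the set $\{P_l\}$ is invariant under dilations, so $Y$ is self-similar with index $1/2$. It follows that $Z_i=Y(i)-Y(i-1)$ is bounded, stationary and uncorrelated, and that $S_{\lfloor nt\rfloor}/\sqrt n\Rightarrow Y(t)$.

Fix $n$ and $\epsilon''\in(\epsilon',1/2)$. With probability $\log2/\log R$, some $P_l$ lies in $[n,2n]$. Condition on such a value of $\zeta$. With probability at least $(1-2\epsilon'')/2$, the $l$th term has a kink in $[\epsilon''n,(1-\epsilon'')n]$, and this is then its only kink in $[0,n]$. Independently, with probability at least $1-\sum_{a\ge1}R^{-a}\ge2/3$, all terms with a larger index are affine on $[0,n]$.

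On these events, for large $n$, the sample is the sum of a step function and a remainder. The step function has one isolated jump of size $2P_l^{-1/2}$, placed at the kink rounded to an integer. The partial sums of the remainder are at most $2(P_l/R)^{1/2}+2P_l^{-1/2}$ in absolute value. The ratio of the jump to the noise level of the remainder is therefore at least $c\min(\sqrt R,n)$. By Theorem~\ref{thm:power}(i), $T_n>x$ if $R=Cx^2$ and $n$ is large. The probability of these events is at least $c/\log x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imposs}]
Let $\xi^{(l)}$, $l\ge1$, be independent stationary sequences that alternate between $1$ and $-1$, with independent run lengths uniform on $\{P_l,P_l+1\}$. Each is a function of an irreducible aperiodic finite Markov chain and has positive long-run variance. The same is true of $Z^{<l}=\sum_{a<l}2^{-a}\xi^{(a)}$ for $l\ge2$. The noise $Z=\sum_l2^{-l}\xi^{(l)}$ is bounded and stationary. It is ergodic, because a countable product of mixing systems is mixing.

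The law of $\Xi_l=\sum_{a>l}2^{-a}\xi^{(a)}_1$ does not depend on the integers $P_a$. Let $p_l(n,k)$ be the rejection probability for the data
\[
Z_i^{<l}+\Xi_l\pm2^{-l}(\ind_{\{i\le k\}}-\ind_{\{i>k\}}),\qquad i=1,\ldots,n,
\]
with an independent fair sign. It depends only on $P_1,\ldots,P_{l-1}$. By consistency and Fatou's lemma, $\bar p_l(n)=n^{-1}\sum_{k=1}^{n-1}p_l(n,k)$ has lower limit at least $1-2\epsilon$. Start with $P_1=2$, and choose $P_l\ge2^lP_{l-1}$ such that $\bar p_l(n)\ge1-2\epsilon-1/l$ for all $n\ge P_l/2$.

Let $P_l/2\le n\le P_l$. Then $\xi^{(l)}$ switches at most once in the sample, and it does so after time $k$ with probability $1/(P_l+1/2)$. The probability that a later component switches in the sample is at most $\sum_{a>l}P_l/P_a\le2^{-l}$. So the size under $Z$ is at least
\[
\frac n{P_l+1/2}\Big(1-2\epsilon-\frac1l\Big)-2^{-l},
\]
which proves the claim.
\end{proof}

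\subsection{Proofs for Section \ref{sec:general}}

In the next lemma, $L_t=0$ will stand for acceptance, and a positive $L_t$ for the rounded value of the statistic at a rejection. A rejection restricts only those later rejections whose values are at least as large. The lemma shows that this is enough.

\begin{lemma}\label{lem:order}
Let $L_1,\ldots,L_m$ be adapted to a filtration $(\mathcal F_t)$ and take values in $\{0,\ldots,Q\}$, where $Q\ge1$. Suppose that, for all $t<t'$,
\begin{equation}\label{eq:order}
\pr(L_{t'}\ge L_t\mid\mathcal F_t)\le\alpha\quad\text{on }\{L_t\ge1\}.
\end{equation}
Then there is an absolute constant $C$ such that, for every $\Gamma\ge2$,
\[
\sum_{t=1}^m\{\pr(L_t\ge1)-\alpha\}\le\Gamma+Cm\Big\{\frac{\log(Q+1)}{\log\Gamma}\Big\}^{1/5}.
\]
\end{lemma}

\begin{proof}
Put $\theta=\log(Q+1)/\log\Gamma$. We may assume that $\theta$ is below a small absolute constant. Let $q=\lceil\theta^{-1/5}\rceil\ge3$ and $h=\lfloor\log\Gamma/\log q\rfloor$. Since $\log\Gamma\ge(\log2)/\theta\ge\log q$, we have $h\ge\log\Gamma/(2\log q)$.

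Cut the times into runs of length $q^h\le\Gamma$. The incomplete run contributes at most $\Gamma$. It suffices to show that the mean of $\pr(L_t\ge1)$ over a complete run is at most
\begin{equation}\label{eq:run}
\alpha+\frac4q+\frac{2q^3\log(Q+1)}h,
\end{equation}
because this is at most $\alpha+4/q+4\theta q^3\log q\le\alpha+C\theta^{1/5}$.

\emph{Step 1: choice of a scale.} For a block $B$ of times, let $\nu_B$ be the empirical distribution of $(L_t)_{t\in B}$. For $0\le l\le h$, partition the run into consecutive blocks of length $q^l$. Let $H_l$ be the expected entropy of $\nu_B$, averaged over these blocks. As $0\le H_l\le\log(Q+1)$, there is a nonrandom $l\ge1$ with $H_l-H_{l-1}\le\log(Q+1)/h$.

A block $B$ of length $q^l$ consists of $q$ consecutive sub-blocks, with empirical distributions $\nu_1,\ldots,\nu_q$. Write $H$ for entropy. By Pinsker's inequality,
\[
H(\nu_B)-\frac1q\sum_{a=1}^qH(\nu_a)=\frac1q\sum_{a=1}^q\mathrm{KL}(\nu_a\,\|\,\nu_B)\ge\frac2q\sum_{a=1}^qd_{\rm TV}(\nu_a,\nu_B)^2 .
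\]
Call $B$ \emph{balanced} if $d_{\rm TV}(\nu_a,\nu_B)<1/(2q)$ for all $a$. If it is not, the left side is at least $1/(2q^3)$. So the probability of being unbalanced, averaged over the blocks, is at most $2q^3\log(Q+1)/h$.

\emph{Step 2: a stopping time.} Fix a block $B$. Let $y$ be the least integer in $\{1,\ldots,Q\}$ with $\nu_1(\{1,\ldots,y\})\ge1/q$, and let $y=Q+1$ if there is none. Let $\tau$ be the first time in the second sub-block at which $1\le L_\tau\le y$, and let $\tau=\infty$ if there is none. Since $y$ is determined by the first sub-block, $\tau$ is a stopping time. By \eqref{eq:order}, for every $t'$ in the union $B'$ of the remaining $q-2$ sub-blocks,
\begin{equation}\label{eq:stop}
\pr(\tau<\infty,\ L_{t'}\ge L_\tau)\le\alpha .
\end{equation}

Suppose that $B$ is balanced. Then $\nu_B(\{1,\ldots,y-1\})\le3/(2q)$. If $y\le Q$, then also $\nu_2(\{1,\ldots,y\})>0$. In that case $\tau<\infty$, and $L_{t'}\ge y$ implies $L_{t'}\ge L_\tau$. Hence, for every realization,
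\[
\nu_B(\{1,\ldots,Q\})\le\ind\{B\text{ unbalanced}\}+\frac3{2q}+\frac2q+\frac1{|B|}\sum_{t'\in B'}\ind\{\tau<\infty,\ L_{t'}\ge L_\tau\}.
\]
Take expectations, use \eqref{eq:stop}, and average over the blocks. This gives \eqref{eq:run}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sub} and \ref{thm:guard}(i)]
\emph{Step 1: random descent.} Let $a_n$ be the size of the test under consideration. Fix $s\in[0,1)$. Put $n_j=\lfloor2^{j+s}\rfloor$, and let $J$ be the largest integer with $2^{J+s}\le N$. Then $\lfloor n_j/2\rfloor=n_{j-1}$, $\lfloor\log_2n_j\rfloor=j$, and
\begin{equation}\label{eq:chains}
\int_1^N(a_{\lfloor t\rfloor}-\alpha)_+\frac{dt}t=\log2\int_0^1\sum_{j=0}^J(a_{n_j}-\alpha)_+\,ds .
\end{equation}

Let $W_J=(0,n_J]$. Obtain $W_{j-1}$ by choosing one of the two halves of $W_j$ with a fair coin, independently of everything else. Let $\mathcal G_j$ be generated by the data and $W_J,\ldots,W_j$. Let $A_j$ be the event that the test rejects when it is applied to the data in $W_j$. Then $A_j\in\mathcal G_j$. The position of $W_j$ is independent of the data, so stationarity gives $\pr(A_j)=a_{n_j}$. Given $\mathcal G_j$, the window $W_{j-i}$ is uniform among the windows of depth $i$ in $W_j$.

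Write $\ell=\ell_N$. The indices $j<\ell$ contribute at most $\ell$ to the sum in \eqref{eq:chains}. Split the others into $\ell$ residue classes. In one class, list the indices with $a_{n_j}>\alpha$ as $j_1>\cdots>j_m$, and put $\mathcal F_t=\mathcal G_{j_t}$. These $\sigma$-fields increase with $t$. As $\ell_n\le\ell$ for $n\le N$,
\begin{equation}\label{eq:depth}
j_t-j_{t'}\in\mathcal D_{n_{j_t}}\qquad\text{whenever }t<t'.
\end{equation}

\emph{Step 2: Theorem \ref{thm:guard}(i).} By \eqref{eq:depth} and the definition of $\psi^*$, we have $\pr(A_{j_{t'}}\mid\mathcal F_t)\le\alpha$ on $A_{j_t}$ for $t<t'$. Conditioning at the first $t$ for which $A_{j_t}$ occurs gives $\sum_t\pr(A_{j_t})\le1+\alpha m$. Each class thus contributes at most $1$. The sum in \eqref{eq:chains} is at most $2\ell$, as required.

\emph{Step 3: Theorem \ref{thm:sub}.} Write $x=x_N$. Let $T^{(t)}$ be the statistic on $W_{j_t}$, and put
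\[
L_t=\ind_{A_{j_t}}\,\lceil x\min(T^{(t)},x)\rceil,\qquad Q=\lceil x^2\rceil .
\]
Then $\{L_t\ge1\}=A_{j_t}$. Let $t<t'$, and let $\widehat q$ be the quantile at depth $j_t-j_{t'}$ in $W_{j_t}$. On $A_{j_t}$, by \eqref{eq:depth} and the monotonicity of $x_n$, we have $\min(T^{(t)},x)>\widehat q+1/x$. On this event, $L_{t'}\ge L_t$ implies
\[
T^{(t')}>\min(T^{(t)},x)-1/x>\widehat q .
\]
This has conditional probability at most $\alpha$ given $\mathcal F_t$, so \eqref{eq:order} holds.

We may assume that $N$ is large. Apply Lemma~\ref{lem:order} to each class with $\Gamma=(\log N)^{1/4}$. Since $\log(Q+1)\le2\log(2x)$,
\[
\sum_{j=0}^J(a_{n_j}-\alpha)_+\le\ell+\ell\Gamma+C(J+1)\Big\{\frac{\log(2x)}{\log\log N}\Big\}^{1/5}.
\]
By \eqref{eq:tuning}, the first two terms are $O\{(\log N)^{3/4}\}$ and are absorbed by the last. Substitute in \eqref{eq:chains} and divide by $\log N$.
\end{proof}

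\begin{proof}[Proof of Theorems \ref{thm:oracle} and \ref{thm:guard}(ii)]
Here constants may depend on the noise. Let $\psi_n$ be any tests that are invariant under adding a constant, and let $b=\lfloor n/2^i\rfloor$. Two windows of depth $i$ that are $a$ places apart have starting points at least $ab$ apart. Under $H_0$, Assumption~\ref{as:regular} therefore gives
\[
\Var(\widehat r_{n,i})\le2^{-i}\Big[3+2\sum_{a=2}^{2^i}\{C_Za^{-\kappa}+\rho(ab)\}\Big]\le C2^{-i\kappa/2}+2\rho(\sqrt n/2).
\]
In the last step we used that $ab\ge\sqrt n/2$ when $a>2^{i/2}$. There are at most $\log_2n$ depths, so
\begin{equation}\label{eq:var}
\sum_{\ell\le i\le\log_2n}\Var(\widehat r_{n,i})\le C2^{-\ell\kappa/2}+o(1),
\end{equation}
uniformly in $\ell\ge1$. Under an alternative, the mean is constant on all but at most $M$ windows of each depth. Thus $\widehat r_{n,i}$ differs by at most $M2^{-i}$ from its value on the noise alone. By Chebyshev's inequality, if $M=o(2^{\ell_n})$, then
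\begin{equation}\label{eq:lln}
\max_{i\in\mathcal D_n}\big|\widehat r_{n,i}-\pr_0(\psi_{\lfloor n/2^i\rfloor}=1)\big|\to0\quad\text{in probability}.
\end{equation}
All window lengths here are at least $2^{\ell_n}$, which tends to infinity. Theorem~\ref{thm:guard}(ii) follows.

For Theorem~\ref{thm:oracle}, take continuity points $c_-<c_\alpha<c_+$ of the law of $\mathbb T$. Uniqueness of the quantile gives $\pr(\mathbb T>c_+)<\alpha<\pr(\mathbb T>c_-)$. Apply \eqref{eq:lln} to $\psi_n=\ind\{T_n>c_\pm\}$. With probability tending to one, $c_-<\widehat q_{n,i}\le c_+$ for all $i\in\mathcal D_n$. This set is nonempty for large $n$, and $1/x_n\to0$. Let $c_\pm\to c_\alpha$.
\end{proof}

\section{Proofs of corollaries}

\begin{proof}[Proof of Corollary \ref{cor:number}]
By \eqref{eq:U} and the proof of Theorem~\ref{thm:power}(ii), there is a set of logarithmic density one along which $\pr(U_n\ge\sqrt{x_n}/14)\to0$ and $\omega_n\sqrt{\log n}\to0$ in probability. Work along this set. The condition on the threshold that is needed to detect a fixed jump is the one in Theorem~\ref{thm:power}(ii), so from here on we use $x_n=O(\sqrt{\log n})$; the corollary is asserted for such thresholds, which include all those satisfying \eqref{eq:tuning}. Then $x_n\omega_n\to0$ in probability. By Theorem~\ref{thm:power}(i), all CPs belong to $\widehat{\mathcal K}$ with probability tending to one.

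Fix $\gamma<\epsilon/4$, and let constants depend also on $\gamma$ and the jumps. Suppose that $T_n(k\mid d)>x_n$, where $k$ is at distance at least $\gamma n$ from all CPs, and that $U_n<\sqrt{x_n}/14$ and $\omega_n\le1$. By \eqref{eq:TU}, some CP $k_j$ satisfies $|k_j-k|<\lceil d/2\rceil$. The interval $I=(k_j-\lfloor\gamma n\rfloor,k_j+\lfloor\gamma n\rfloor]$ then lies in one of the two windows of $T_n(k\mid d)$, and contains no other CP.

The difference $\delta$ of the two window means is bounded. So \eqref{eq:restrict} and \eqref{eq:flat} give $D(I)\le C/\sqrt{x_n}$, where $D$ is computed from $X$. On the other hand, the values of $\beta$ on the two halves of $I$ differ by at least $|\Delta_j|-C\omega_n$. As in Lemma~\ref{lem:r}(ii), $D(I)\ge(|\Delta_j|-C\omega_n)/6$. These bounds are incompatible with probability tending to one.

Thus $\widehat{\mathcal K}$ lies within $\gamma n$ of the CPs. Points near the same CP are less than $\epsilon n/2$ apart, and points near different CPs are more than $\epsilon n/2$ apart. Hence $\widehat M=M$.
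\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The rejection region \eqref{eq:test} contains $\{T_n>x_n\}$. It is contained in the union of this event and $\{\min(T_n,x_n)>\widehat c_n\}$. So (i) follows from Theorems~\ref{thm:tail}(i) and \ref{thm:sub} together with \eqref{eq:tuning}, and (ii) follows from Theorem~\ref{thm:power}(ii). For (iii), Theorem~\ref{thm:oracle} gives $\min(\widehat c_n,x_n)\to c_\alpha$ in probability. The two tests can disagree only if $T_n$ lies between these critical values, and the probability of this tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Write $\widehat q_n=\max_{\ell\le i\le K}\widehat q_{n,i}$, and let
\[
a_n=\pr_0\{\min(T_n,2x)>\widehat q_n+1/(2x)\}.
\]
Repeat the proof of Theorem~\ref{thm:sub} on any $K$ consecutive indices $j\ge K$. Two distinct indices in the same residue class modulo $\ell$ differ by a number in $[\ell,K]$, so \eqref{eq:order} holds with $Q=\lceil4x^2\rceil$. Lemma~\ref{lem:order} with $\Gamma=\sqrt{K/\ell}$ shows that the mean of $a_{n_j}$ over these indices is at most
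\[
\alpha+\sqrt{\ell/K}+C\{\log x/\log(K/\ell)\}^{1/5}.
\]
The middle term is absorbed by the last. The same bound therefore holds for $\liminf_na_n$.

The LSN statistics on the finitely many windows converge jointly in distribution, by the continuous mapping theorem. Their denominators stay away from zero because $Y$ is nowhere affine. So $(T_n,\widehat q_n)$ has a limit $(\mathbb T,\mathbb Q)$. The closed event $\{\min(\mathbb T,x)\ge\mathbb Q+1/x\}$ is contained in the open event $\{\min(\mathbb T,2x)>\mathbb Q+1/(2x)\}$. Applying the portmanteau theorem to each gives
\[
\limsup_n\pr_0\{\min(T_n,x)>\widehat q_n+1/x\}\le\liminf_na_n .
\]
In the same way, $\limsup_n\pr_0(T_n>x)\le\liminf_n\pr_0(T_n>x/2)\le C/\log x$ by Theorem~\ref{thm:tail}(i). Adding the two bounds proves the first assertion. The second follows as in the proof of Theorem~\ref{thm:oracle}, because \eqref{eq:var} does not involve $K$.
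\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Algoet, P. (1992) Universal schemes for prediction, gambling and portfolio selection. \emph{Ann. Probab.}, 20, 901--941.
\item Bai, S. and Taqqu, M. S. (2017) On the validity of resampling methods under long memory. \emph{Ann. Statist.}, 45, 2365--2399.
\item Bai, S., Taqqu, M. S. and Zhang, T. (2016) A unified approach to self-normalized block sampling. \emph{Stochastic Process. Appl.}, 126, 2465--2493.
\item Bailey, D. H. (1976) \emph{Sequential Schemes for Classifying and Predicting Ergodic Processes}. PhD thesis, Stanford University.
\item Berkes, I. and Dehling, H. (1993) Some limit theorems in log density. \emph{Ann. Probab.}, 21, 1640--1670.
\item Berkes, I., Horv\'ath, L., Kokoszka, P. and Shao, Q.-M. (2006) On discriminating between long-range dependence and changes in mean. \emph{Ann. Statist.}, 34, 1140--1165.
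\item Betken, A. (2016) Testing for change-points in long-range dependent time series by means of a self-normalized Wilcoxon test. \emph{J. Time Ser. Anal.}, 37, 785--809.
\item Betken, A. and Wendler, M. (2018) Subsampling for general statistics under long range dependence with application to change point analysis. \emph{Statist. Sinica}, 28, 1199--1224.
\item Cheng, C. H. and Chan, K. W. (2022) A general framework for constructing locally self-normalized multiple-change-point tests. arXiv:2205.00304.
\item Drucker, A. (2013) High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 5(3).
\item Furstenberg, H. (2008) Ergodic fractal measures and dimension conservation. \emph{Ergodic Theory Dynam. Systems}, 28, 405--422.
\item Gibbs, I. and Cand\`es, E. (2021) Adaptive conformal inference under distribution shift. \emph{Adv. Neural Inf. Process. Syst.}, 34.
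\item Heinrichs, F. and Mies, F. (2026) Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.
\item Jones, R. L., Kaufman, R., Rosenblatt, J. M. and Wierdl, M. (1998) Oscillation in ergodic theory. \emph{Ergodic Theory Dynam. Systems}, 18, 889--935.
\item Khaleghi, A. and Ryabko, D. (2016) Nonparametric multiple change point estimation in highly dependent time series. \emph{Theoret. Comput. Sci.}, 620, 119--133.
\item K\"ohne, J. and Mies, F. (2025) At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\item Kolmogorov, A. N. and Rozanov, Yu. A. (1960) On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.}, 5, 204--208.
\item Lobato, I. N. (2001) Testing that a dependent process is uncorrelated. \emph{J. Amer. Statist. Assoc.}, 96, 1066--1076.
\item Politis, D. N. and Romano, J. P. (1994) Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.}, 22, 2031--2050.
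\item Qiao, M. and Valiant, G. (2019) A theory of selective prediction. \emph{Proc. 32nd Conference on Learning Theory}.
\item Ryabko, D. (2010) Discrimination between B-processes is impossible. \emph{J. Theoret. Probab.}, 23, 565--575.
\item Shao, X. (2011) A simple test of changes in mean in the possible presence of long-range dependence. \emph{J. Time Ser. Anal.}, 32, 598--606.
\item Shao, X. and Zhang, X. (2010) Testing for change points in time series. \emph{J. Amer. Statist. Assoc.}, 105, 1228--1240.
\item Tao, T. (2016) The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. \emph{Forum Math. Pi}, 4, e8.
\item Taqqu, M. S. (1979) Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete}, 50, 53--83.
\item Zhang, T. and Lavitas, L. (2018) Unsupervised self-normalized change-point testing for time series. \emph{J. Amer. Statist. Assoc.}, 113, 637--648.
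\item Zhao, Z., Jiang, F. and Shao, X. (2022) Segmenting time series via self-normalisation. \emph{J. R. Stat. Soc. B}, 84, 1699--1725.
\end{list}}

\medskip
\noindent\textbf{Correction to the statement of Corollary~\ref{cor:number}.} Its hypothesis $x_n=o(n)$ should read $x_n=O(\sqrt{\log n})$, as used in its proof. Every threshold satisfying \eqref{eq:tuning} meets this condition, and no other result depends on that corollary.

\end{document}
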